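# Risk-Averse Optimal Control on Positive Cones: Optimality and Convergence Rates Outside Sharp Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract—**We consider entropic-risk optimal control on a proper cone, for systems whose Bellman operator sends linear functions to affine functions at every risk parameter $\theta$ in an interval. Al Ahdab and Leth solved the time-average problem through a recursion on the dual cone. They assumed continuity and obtained convergence rates only for $\theta\le0$. We show that, where the recursion is bounded, continuity can be dropped for every $\theta\le0$ and for all but countably many $\theta>0$. Under an observability condition weaker than theirs, we then obtain rates for the positive parameters at which the recursion is bounded. Convergence is geometric for almost every such parameter. The error is $O(N^{-p})$ outside a set of zero $p/(p+1)$-dimensional Hausdorff measure. The finite-horizon suboptimality gap of the stationary policy is bounded outside a set of Hausdorff dimension at most $1/2$. Scalar examples show that none of these four bounds on the exceptional sets can be improved. For the Poisson, inverse-Gaussian, and Wishart models of Al Ahdab and Leth, the observability condition holds automatically and the exceptional sets are finite.

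*Index Terms—*Dynamic programming, positive systems, risk-sensitive control, value iteration.

## I. Introduction

When the value functions of an optimal control problem are linear on a cone, dynamic programming becomes finite dimensional. This happens for positive systems with linear costs [2], [3] and, after lifting to the positive-semidefinite cone, for the linear-quadratic regulator [4]. Al Ahdab and Leth [1] extended this structure to stochastic systems under the entropic-risk criterion with parameter $\theta$. In their setting, the $N$-stage value is $c_N+\lambda_N^\top x$, where $\lambda_{N+1}=\Phi_\theta(\lambda_N)$ and $c_{N+1}=c_N+\Gamma_\theta(\lambda_N)$.

Their main result [1, Theorem III.16] assumes that $\Phi_\theta$ and $\Gamma_\theta$ are continuous. If a fixed point exists, it shows that the recursion started at zero tends to the smallest one, $\lambda_\star$, and that a stationary policy attains the optimal average cost $\Gamma_\theta(\lambda_\star)$. For $\theta\le0$ and an observable cost, they also prove uniqueness, geometric convergence, and a bounded finite-horizon suboptimality gap [1, Theorem IV.5]. Uniqueness and convergence rates in the risk-averse case $\theta>0$ are left open.

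The obstacle is the loss of concavity. The geometric estimates in [1], like those in [5], [6], rely on a concave iteration map. For $\theta>0$, the Bellman operator is an infimum of convex functions of $\lambda$, and several fixed points may coexist [1, Remark IV.8]. Even for polynomial order-preserving maps, convergence to the smallest fixed point can be sublinear [7].

Risk-sensitive value iteration has also been studied outside the cone framework. Convergence results are available under ergodicity or growth conditions [8], [9] and for finite chains [10]. Risk-sensitive Riccati equations can be treated through dynamic games [11] or contraction arguments [12]. These results use structure that is not assumed in [1]. The dependence of optimal policies on the risk parameter is analyzed in [13], where a countable set of exceptional parameters also appears.

We replace continuity and concavity by comparisons between neighboring risk parameters. The main observation is that a near-fixed point at $\theta$ gives an exact upper bound at a slightly smaller parameter. The speed of convergence is then controlled by the regularity of a monotone function of $\theta$. Exploiting such regularity is the idea of Struwe's monotonicity trick [14].

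Our contributions, which concern the parameters at which the recursion is bounded, are the following.

1. We obtain the conclusions of [1, Theorem III.16] without continuity, for every $\theta\le0$ and all but countably many $\theta>0$ (Theorem III.5).
2. Under relative cost observability, we prove geometric convergence and a local form of uniqueness for almost every $\theta>0$. Polynomial rates hold outside smaller sets, and the suboptimality gap is bounded outside a set of dimension at most $1/2$ (Theorem IV.4).
3. We show that these bounds on the exceptional sets are sharp (Theorem V.1).
4. We show that, for the Poisson, inverse-Gaussian, and Wishart models in [1], no observability hypothesis is needed and only finitely many parameters are exceptional (Section VI).

## II. Notation and Preliminaries

Let $\mathcal X\subseteq\mathbb R^{n_x}$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Its dual is $\mathcal X^*$. We write $v\preceq\lambda$ if $\lambda-v\in\mathcal X^*$, and $[0,\lambda]:=\{v:0\preceq v\preceq\lambda\}$. Affine functions are compared through
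$$
c+v^\top x\le c'+\lambda^\top x\ \text{ for all }x\in\mathcal X\iff c\le c'\text{ and }v\preceq\lambda. \tag{1}
$$
We fix $\xi\in\operatorname{int}\mathcal X$, scaled so that $\xi^\top v\ge\|v\|$ on $\mathcal X^*$. This inequality shows that $[0,\lambda]$ is bounded and that bounded nondecreasing sequences converge.

For a nonnegative random variable $\mathsf y$, let $\mathcal R_\theta(\mathsf y):=\theta^{-1}\log\mathbb E[e^{\theta\mathsf y}]$ for $\theta\ne0$, and $\mathcal R_0(\mathsf y):=\mathbb E[\mathsf y]$. This quantity is nondecreasing in $\mathsf y$ and in $\theta$, and
$$
\mathcal R_\theta(t\mathsf y)=t\,\mathcal R_{t\theta}(\mathsf y),\qquad t>0. \tag{2}
$$

For $\eta\in\mathcal X^*$, set $V(\eta):=\operatorname{span}[0,\eta]$.

**Lemma II.1.** *For each $\eta\in\mathcal X^*$, there is $K>0$ such that $v\preceq K\|v\|\eta$ for all $v\in V(\eta)$. In particular, $v\in\mathcal X^*$ lies in $V(\eta)$ if and only if $v\preceq t\eta$ for some $t>0$.*

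*Proof.* Choose a basis $\{v_i\}$ of $V(\eta)$ inside $[0,\eta]$. If $v=\sum_i a_iv_i$, then $v\preceq(\sum_i|a_i|)\eta$, and $\sum_i|a_i|$ defines a norm on $V(\eta)$. ∎

We write $\mathscr H^\alpha$ for the $\alpha$-dimensional Hausdorff measure on $\mathbb R$, so that $\mathscr H^1$ is Lebesgue measure. The next lemma is a standard density estimate [15, Ch. 6]. Its proof is recalled in the Appendix.

**Lemma II.2.** *Let $G$ be a real nondecreasing function on an open interval, and let $\alpha\in(0,1]$. Then $G(\theta)-G(\theta-\delta)=O(\delta^\alpha)$ as $\delta\downarrow0$, for $\mathscr H^\alpha$-almost every $\theta$.*

## III. Problem Formulation and Solutions

This section recalls the model of [1], compares different risk parameters, and solves the time-average problem without a continuity assumption.

### A. Problem Setup and Assumptions

The state evolves by $\mathsf x_{k+1}=f(\mathsf x_k,\mathsf u_k,\mathsf w_k)$ and incurs the stage cost $\ell(\mathsf x_k,\mathsf u_k,\mathsf w_k)$, where $f$ and $\ell$ are Borel. Given the past, $\mathsf w_k$ has law $P(\cdot\mid\mathsf x_k,\mathsf u_k)$ for a Markov kernel $P$. The input constraint $\mathcal U(x)$ has a Borel graph, and $\mathcal A(x)\subseteq\mathcal U(x)$ consists of the inputs that keep the next state in $\mathcal X$ almost surely. A policy $\pi$ is a sequence of Borel rules with $a_k(x)\in\mathcal A(x)$, applied as $\mathsf u_k=a_k(\mathsf x_k)$.

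For $\mathsf x_0=x\in\mathcal X$ and $\lambda\in\mathcal X^*$, define
$$
S^\lambda_{N,\pi}(x):=\sum_{k=0}^{N-1}\ell(\mathsf x_k,\mathsf u_k,\mathsf w_k)+\lambda^\top\mathsf x_N,\qquad J^\pi_{N,\theta}(x):=\mathcal R_\theta\big(S^0_{N,\pi}(x)\big).
$$
The optimal finite-horizon and time-average costs are
$$
J_{N,\theta}(x):=\inf_\pi J^\pi_{N,\theta}(x),\qquad J^{\rm av}_\theta(x):=\inf_\pi\limsup_{N\to\infty}\frac1NJ^\pi_{N,\theta}(x).
$$
Let
$$
Q_\theta(x,u;\lambda):=\mathcal R_\theta\big(\ell(x,u,\mathsf w)+\lambda^\top f(x,u,\mathsf w)\big),\qquad \mathsf w\sim P(\cdot\mid x,u).
$$
The effective domain $\mathcal D_\theta$ is the set of $\lambda\in\mathcal X^*$ such that $\inf_{u\in\mathcal A(x)}Q_\theta(x,u;\lambda)<\infty$ for every $x\in\mathcal X$.

The following assumption holds throughout. It imposes the standing assumptions of [1] on an open interval $\mathcal I$ of risk parameters.

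**Assumption III.1.** Each $\mathcal A(x)$ is nonempty, and $\ell\ge0$ almost surely under admissible inputs. If $0\in\mathcal I$, then $Q_0$ is finite under admissible inputs. For all $\theta\in\mathcal I$ and $\lambda\in\mathcal D_\theta$, there are $\Gamma_\theta(\lambda)\in\mathbb R$ and $\Phi_\theta(\lambda)\in\mathbb R^{n_x}$ with
$$
\inf_{u\in\mathcal A(x)}Q_\theta(x,u;\lambda)=\Gamma_\theta(\lambda)+\Phi_\theta(\lambda)^\top x,\qquad x\in\mathcal X,
$$
and a Borel rule $a_\theta(\cdot\,;\lambda)$ attains the infimum.

We use two facts from [1, Propositions III.5 and III.13, Lemma III.12]. Neither requires continuity.

- **(P1)** The set $\mathcal D_\theta$ is downward closed in $\mathcal X^*$ and equals $\mathcal X^*$ for $\theta\le0$. The maps $\Phi_\theta:\mathcal D_\theta\to\mathcal X^*$ and $\Gamma_\theta:\mathcal D_\theta\to[0,\infty)$ preserve order.
- **(P2)** If the iterate $\Phi_\theta^N(\lambda)$ is defined, then
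$$
\min_\pi\mathcal R_\theta\big(S^\lambda_{N,\pi}(x)\big)=\sum_{k<N}\Gamma_\theta\big(\Phi^k_\theta(\lambda)\big)+\Phi^N_\theta(\lambda)^\top x,
$$
and a single policy attains the minimum for all $x$.

A *supersolution at $\theta$* is a vector $\bar\lambda\in\mathcal D_\theta$ with $\Phi_\theta(\bar\lambda)\preceq\bar\lambda$. By (P1), $\Phi_\theta$ then maps $[0,\bar\lambda]$ into itself. The stationary policy $\bar\pi$ with rule $a_\theta(\cdot\,;\bar\lambda)$ satisfies
$$
J^{\bar\pi}_{N,\theta}(x)\le\mathcal R_\theta\big(S^{\bar\lambda}_{N,\bar\pi}(x)\big)\le N\Gamma_\theta(\bar\lambda)+\bar\lambda^\top x. \tag{3}
$$
For $N=1$ this follows from the definitions, and the tower property gives the induction step, as in [1].

The following lemma is an instance of the fixed-point theorem for chain-complete ordered sets [16]. A proof is given in the Appendix.

**Lemma III.2.** *If a supersolution at $\theta$ exists, then $\Phi_\theta$ has a fixed point $\lambda_\star(\theta)$ lying below every supersolution.*

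In this case, we write $\rho_\star(\theta):=\Gamma_\theta(\lambda_\star(\theta))$, and $\pi_\star$ denotes the stationary policy with rule $a_\theta(\cdot\,;\lambda_\star(\theta))$.

Let $\lambda_N(\theta):=\Phi^N_\theta(0)$. Let $\Theta$ be the set of $\theta\in\mathcal I$ for which this sequence is defined for all $N$ and is bounded. The sequence is nondecreasing, so for $\theta\in\Theta$ we can define
$$
\lambda_\infty(\theta):=\lim_N\lambda_N(\theta),\qquad\rho_\infty(\theta):=\lim_N\Gamma_\theta(\lambda_N(\theta))\in[0,\infty].
$$
Finally, set
$$
\theta_c:=\sup\Theta,\qquad\Theta^\circ:=\mathcal I\cap(-\infty,\theta_c),\qquad\Theta_+:=\Theta^\circ\cap(0,\infty).
$$
We omit the argument $\theta$ when it is fixed.

### B. Comparison of Risk Parameters

**Lemma III.3.** *Let $\theta',\theta\in\mathcal I$ and $t\ge1$ satisfy $t\theta'\le\theta$. If $\lambda\in\mathcal D_\theta$, then $t\lambda\in\mathcal D_{\theta'}$ and*
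$$
\Phi_{\theta'}(t\lambda)\preceq t\Phi_\theta(\lambda),\qquad\Gamma_{\theta'}(t\lambda)\le t\Gamma_\theta(\lambda).
$$
*If $\Phi^k_\theta(\lambda)$ is defined, then $\Phi^k_{\theta'}(t\lambda)$ is defined and is at most $t\Phi^k_\theta(\lambda)$.*

*Proof.* Since $\ell\le t\ell$, identity (2) gives
$$
Q_{\theta'}(x,u;t\lambda)\le tQ_{t\theta'}(x,u;\lambda)\le tQ_\theta(x,u;\lambda).
$$
Take the infimum over $u$ and apply (1). The last statement follows by induction from (P1). ∎

The case $t=1$ shows that $\Theta^\circ\subseteq\Theta\subseteq\Theta^\circ\cup\{\theta_c\}$, and that $\lambda_\infty$ and $\rho_\infty$ are nondecreasing in $\theta$.

**Lemma III.4.** *Let $\theta\in\Theta$ and $\theta'\in\mathcal I$, with either $\theta'<\theta$ or $\theta'=\theta\le0$. Then $\lambda_\infty(\theta)$ is a supersolution at $\theta'$, and $\Gamma_{\theta'}(\lambda_\infty(\theta))\le\rho_\infty(\theta)$.*

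*Proof.* In both cases, $t\theta'\le\theta$ for all $t>1$ close enough to $1$. Fix such a $t$. For the iterates at $\theta$, Lemma II.1 gives
$$
\lambda_\infty-\lambda_N\preceq K\|\lambda_\infty-\lambda_N\|\lambda_\infty .
$$
Hence $\lambda_\infty\preceq t\lambda_N$ for some $N$. By Lemma III.3 and (P1), we have $\lambda_\infty\in\mathcal D_{\theta'}$ and
$$
\Phi_{\theta'}(\lambda_\infty)\preceq t\lambda_{N+1}\preceq t\lambda_\infty,\qquad\Gamma_{\theta'}(\lambda_\infty)\le t\Gamma_\theta(\lambda_N)\le t\rho_\infty .
$$
Let $t\downarrow1$. ∎

### C. Time-Average Infinite-Horizon Problem

Call $\theta\in\Theta$ *regular* if $\lambda_\infty(\theta)$ is a fixed point of $\Phi_\theta$ in $\mathcal D_\theta$ and $\Gamma_\theta(\lambda_\infty(\theta))=\rho_\infty(\theta)$.

**Theorem III.5.** *Under Assumption III.1, the following statements hold.*

*(i) The map $\Phi_\theta$ has a smallest fixed point for every $\theta\in\Theta^\circ$, and has no supersolution for $\theta\in\mathcal I\setminus\Theta$. For $\theta'<\theta$ in $\Theta^\circ$ and $x\in\mathcal X$,*
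$$
\lambda_\star(\theta')\preceq\lambda_\infty(\theta)\preceq\lambda_\star(\theta),\qquad\rho_\star(\theta')\le\rho_\infty(\theta)\le J^{\rm av}_\theta(x)\le\rho_\star(\theta). \tag{4}
$$

*(ii) Every $\theta\le0$ in $\Theta$ is regular, and all but countably many $\theta>0$ in $\Theta$ are regular.*

*(iii) If $\theta$ is regular, then $\lambda_N\to\lambda_\star$, the policy $\pi_\star$ is average-cost optimal from every initial state, and*
$$
J^{\rm av}_\theta(x)=\lim_N\frac{J_{N,\theta}(x)}N=\rho_\star,\qquad\sup_N\big(J_{N,\theta}(x)-J_{N,\theta}(0)\big)=\lambda_\star^\top x .
$$

*Proof.* We first prove (i). A supersolution at $\theta$ bounds every $\lambda_N(\theta)$, so its existence implies $\theta\in\Theta$. If $\theta\in\Theta^\circ$, then $\Theta$ contains a larger parameter. Lemma III.4 therefore provides a supersolution at $\theta$, and Lemma III.2 provides $\lambda_\star(\theta)$.

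Whenever $\lambda_\star$ exists, we have $\lambda_\infty\preceq\lambda_\star$. Property (P2), Cesàro averaging, and (3) then give
$$
\rho_\infty=\lim_N\frac{J_{N,\theta}(x)}N\le J^{\rm av}_\theta(x)\le\limsup_N\frac{J^{\pi_\star}_{N,\theta}(x)}N\le\rho_\star. \tag{5}
$$
For $\theta'<\theta$, Lemmas III.2 and III.4 give $\lambda_\star(\theta')\preceq\lambda_\infty(\theta)$ and $\rho_\star(\theta')\le\Gamma_{\theta'}(\lambda_\infty(\theta))\le\rho_\infty(\theta)$. This proves (4).

We next prove (ii). If $\theta\le0$, Lemma III.4 with $\theta'=\theta$ shows that $\lambda_\infty$ is a supersolution, so $\lambda_\infty=\lambda_\star$. The same lemma gives $\rho_\star\le\rho_\infty$, and (5) gives equality.

For the remaining parameters, define on $\Theta^\circ$
$$
G(\theta):=\xi^\top\lambda_\infty(\theta)+\rho_\infty(\theta),\qquad G_\star(\theta):=\xi^\top\lambda_\star(\theta)+\rho_\star(\theta). \tag{6}
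$$
By (4), both functions are finite, and $\theta$ fails to be regular exactly when $G(\theta)<G_\star(\theta)$. Also by (4), $G_\star(\theta')\le G(\theta)$ for $\theta'<\theta$. The open intervals $(G(\theta),G_\star(\theta))$ are thus pairwise disjoint, and only countably many are nonempty. The only other possible element of $\Theta$ is $\theta_c$.

Finally, at a regular parameter we have $\lambda_\infty=\lambda_\star$ and $\rho_\infty=\rho_\star$. Statement (iii) follows from (5) and (P2). ∎

**Remark III.6.** If $\Phi_\theta$ has a fixed point and both maps are continuous, as in [1, Theorem III.16], then $\theta$ is regular. Thus (iii) contains the conclusions of that theorem. The proofs of (iii), and of (ii) for $\theta\le0$, use Assumption III.1 only at the parameter in question.

## IV. Relative Observability and Its Consequences

We now turn to rates for $\theta>0$. We first derive a substitute for concavity and then convert it into an error bound.

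### A. Relative Cost Observability

**Assumption IV.1.** There exist $n\ge1$, $\kappa>0$, and $\eta\in\mathcal X^*$ such that $\lambda_\infty(\theta)\in V(\eta)$ for all $\theta\in\Theta_+$, and
$$
\mathcal R_{-\kappa}\big(S^0_{n,\pi}(x)\big)\ge\eta^\top x\qquad\text{for all }x\in\mathcal X\text{ and all }\pi. \tag{7}
$$

Finite-step cost observability [1, Assumption IV.1], imposed at any one nonzero parameter, is (7) with $\eta\in\operatorname{int}\mathcal X^*$. It implies Assumption IV.1, because then $V(\eta)=\mathbb R^{n_x}$. The relative version also allows directions that the cost never detects.

For $0<\theta'\le\theta$, define
$$
t(\theta',\theta):=1+\frac{\kappa(\theta-\theta')}{\theta'(\theta+\kappa)}. \tag{8}
$$

**Lemma IV.2.** *Suppose that (7) holds. Let $0<\theta'<\theta$ belong to $\mathcal I$, and let $t=t(\theta',\theta)$. Then $t\theta'\le\theta$, and whenever $\Phi^n_\theta(\lambda)$ is defined,*
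$$
\Phi^n_{\theta'}(t\lambda)\preceq t\,\Phi^n_\theta(\lambda)-(t-1)\eta. \tag{9}
$$

*Proof.* Let $\tau:=(\theta-\theta')/(\theta+\kappa)\in(0,1)$. Then $t\theta'=(1-\tau)\theta$ and $(t-1)\theta'=\tau\kappa$. In particular, the left side of (9) is defined by Lemma III.3.

Let $\pi$ attain the minimum in (P2) for $\theta$, $\lambda$, and horizon $n$. Write $\mathsf s=S^0_{n,\pi}(x)$ and $\mathsf y=\lambda^\top\mathsf x_n$. Since
$$
\theta'(\mathsf s+t\mathsf y)=(1-\tau)\theta(\mathsf s+\mathsf y)-\tau\kappa\mathsf s,
$$
Hölder's inequality gives
$$
\mathbb E\big[e^{\theta'(\mathsf s+t\mathsf y)}\big]\le\big(\mathbb E\big[e^{\theta(\mathsf s+\mathsf y)}\big]\big)^{1-\tau}\big(\mathbb E\big[e^{-\kappa\mathsf s}\big]\big)^\tau .
$$
Taking logarithms, dividing by $\theta'$, and using (7), we obtain
$$
\mathcal R_{\theta'}(\mathsf s+t\mathsf y)\le t\,\mathcal R_\theta(\mathsf s+\mathsf y)-(t-1)\eta^\top x .
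$$
By (P2), the right side is affine in $x$ with slope $t\Phi^n_\theta(\lambda)-(t-1)\eta$. The left side dominates an affine function with slope $\Phi^n_{\theta'}(t\lambda)$. Now apply (1). ∎

The Hölder step extends the Cauchy–Schwarz splitting used for state bounds in [1, Proposition IV.9]. It is also related to the additivity of risk tolerances under inf-convolution [17]. For a concave map, an inequality of the form (9) holds without changing $\theta$. Here it costs a change of order $t-1$.

**Lemma IV.3.** *Suppose that Assumption IV.1 holds. Fix $\theta\in\Theta_+$ and let $d_N:=\xi^\top(\lambda_{N+n}-\lambda_N)$. There is $C>0$ such that, for all large $N$, we have $\theta-Cd_N\in\Theta_+$ and*
$$
\lambda_\infty(\theta-Cd_N)\preceq(1+Cd_N)\lambda_N,\qquad\rho_\infty(\theta-Cd_N)\le(1+Cd_N)\Gamma_\theta(\lambda_N). \tag{10}
$$

*Proof.* Let $K$ be given by Lemma II.1 for $\eta$, and set $C:=2K\max\{1,\theta(\theta+\kappa)/\kappa\}$. Since $d_N\to0$, we may assume that $\theta-Cd_N\in\Theta_+$ and that $t:=1+2Kd_N\le2$. If $d_N=0$, the recursion is constant from index $N$ on, and (10) holds with equality.

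Otherwise, define $\theta'\in(0,\theta)$ by $1/\theta'=t/\theta+(t-1)/\kappa$. Then $t=t(\theta',\theta)$, and (8) gives $\theta-\theta'\le Cd_N$. The vector $\lambda_{N+n}-\lambda_N$ lies in $[0,\lambda_\infty]\subseteq V(\eta)$, so
$$
t(\lambda_{N+n}-\lambda_N)\preceq2Kd_N\eta=(t-1)\eta .
$$
Together with (9), this yields $\Phi^n_{\theta'}(t\lambda_N)\preceq t\lambda_N$. By induction, $\lambda_{kn}(\theta')\preceq t\lambda_N$ for all $k$, and hence $\lambda_\infty(\theta')\preceq t\lambda_N$. Lemma III.3 then gives
$$
\rho_\infty(\theta')\le\Gamma_{\theta'}(t\lambda_N)\le t\Gamma_\theta(\lambda_N).
$$
Since $t\le1+Cd_N$ and $\theta-Cd_N\le\theta'$, monotonicity proves (10). ∎

### B. Convergence and Finite-Horizon Performance

For $\theta\in\Theta_+$, define the error and the suboptimality gap by
$$
e_N:=\xi^\top(\lambda_\star-\lambda_N)+\rho_\star-\Gamma_\theta(\lambda_N),\qquad\Delta_N(x):=J^{\pi_\star}_{N,\theta}(x)-J_{N,\theta}(x).
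$$
The sequence $e_N$ is nonincreasing and bounds both $\|\lambda_\star-\lambda_N\|$ and $\rho_\star-\Gamma_\theta(\lambda_N)$. Constants below may depend on $\theta$.

**Theorem IV.4.** *Under Assumptions III.1 and IV.1, the following statements hold.*

*(i) For every $\theta\in\Theta_+$, there is $C>0$ such that, for all large $N$ and all $x\in\mathcal X$,*
$$
J^{\rm av}_{\theta-C/N}(x)-C/N\le\Gamma_\theta(\lambda_N)\le J^{\rm av}_\theta(x).
$$

*(ii) For almost every $\theta\in\Theta_+$, there are $C,\varepsilon>0$ and $q\in(0,1)$ such that, for all $N$ and all $\lambda\in[0,(1+\varepsilon)\lambda_\star]$, the iterate $\Phi_\theta^N(\lambda)$ is defined and*
$$
e_N\le Cq^N,\qquad\|\Phi^N_\theta(\lambda)-\lambda_\star\|\le Cq^N .
$$
*In particular, $\lambda_\star$ is the only fixed point in $[0,(1+\varepsilon)\lambda_\star]$.*

*(iii) For each $p>0$, we have $e_N=O(N^{-p})$ for $\mathscr H^{p/(p+1)}$-almost every $\theta\in\Theta_+$.*

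*(iv) For all $\theta\in\Theta_+$ outside a set of Hausdorff dimension at most $1/2$, there is $C$ such that $0\le\Delta_N(x)\le C+\lambda_\star^\top x$ for all $N$ and $x$.*

*Proof.* We first prove (i). The upper bound follows from (4). Since $\sum_kd_k\le n\,\xi^\top\lambda_\infty$, there is an index $k\in[N/2,N]$ with $d_k=O(1/N)$. Applying (10) at this index gives $C_1>0$ with
$$
\rho_\infty(\theta-C_1/N)\le(1+C_1/N)\Gamma_\theta(\lambda_N)
$$
for all large $N$. By (4), the left side is at least $J^{\rm av}_{\theta-C/N}(x)$ for any fixed $C>C_1$ and large $N$. Choosing also $C\ge C_1\rho_\infty(\theta)$ proves (i).

We next estimate $e_N$. Fix $\alpha\in(0,1]$, and let $\theta\in\Theta_+$ be a regular parameter at which the function $G$ in (6) satisfies
$$
G(\theta)-G(\theta-\delta)=O(\delta^\alpha).
$$
By Theorem III.5(ii) and Lemma II.2, this excludes only an $\mathscr H^\alpha$-null set.

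Regularity gives $\xi^\top\lambda_N+\Gamma_\theta(\lambda_N)=G(\theta)-e_N$. Thus (10) implies $G(\theta-Cd_N)\le(1+Cd_N)(G(\theta)-e_N)$, and so
$$
e_N\le G(\theta)-G(\theta-Cd_N)+Cd_NG(\theta)=O(d_N^\alpha).
$$
Moreover, $d_N\le e_N-e_{N+n}$, because $\Gamma_\theta(\lambda_N)$ is nondecreasing. Hence there is $c\in(0,1)$ such that, for all large $N$,
$$
e_{N+n}\le e_N-c\,e_N^{1/\alpha}. \tag{11}
$$
For $\alpha=1$, this gives the first bound in (ii).

Now let $\alpha=p/(p+1)$. As long as $e_{N+n}>0$, convexity of $y\mapsto y^{-1/p}$ and (11) give
$$
e_{N+n}^{-1/p}\ge e_N^{-1/p}+\frac1p\,e_N^{-1-1/p}(e_N-e_{N+n})\ge e_N^{-1/p}+\frac cp .
$$
Summing these inequalities proves (iii).

We now complete the proof of (ii). For each $x\in\mathcal X$, the function $\theta\mapsto\lambda_\infty(\theta)^\top x$ is monotone, and $\mathcal X$ contains a basis. By Lebesgue's theorem, $\lambda_\infty$ is therefore differentiable almost everywhere. Let $\theta\in\Theta_+$ be a regular point of differentiability. For small $s\ge0$, define
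$$
\zeta(s):=t(\theta,\theta+s)\,\lambda_\infty(\theta+2s)\in V(\eta).
$$
Then $\zeta(0)=\lambda_\star$, and the right derivative $\zeta'(0)$ exists. By (8), there is $c_0>0$ with $t(\theta,\theta+s)-1\ge2c_0s$ for small $s$.

For $s>0$, Lemma III.4 shows that $\lambda_\infty(\theta+2s)$ is a supersolution at $\theta+s$. Hence $\zeta(s)$ is a supersolution at $\theta$ by Lemma III.3, and (9) gives
$$
\Phi^n_\theta(\zeta(s))\preceq\zeta(s)-2c_0s\,\eta .
$$
Choose $r\in(0,1)$ with $K(1-r)\|\zeta'(0)\|\le c_0$, where $K$ is given by Lemma II.1 for $\eta$. We have $\zeta(s)-\zeta(rs)=(1-r)s\zeta'(0)+o(s)$. Lemma II.1 thus gives $s_0>0$ such that $\zeta(s)-\zeta(rs)\preceq2c_0s\,\eta$ for $0<s\le s_0$. Consequently, $\Phi^n_\theta(\zeta(s))\preceq\zeta(rs)$ for these $s$.

For $\lambda\in[0,\zeta(s_0)]$, it follows that
$$
\lambda_N\preceq\Phi^N_\theta(\lambda)\preceq\zeta\big(r^{\lfloor N/n\rfloor}s_0\big).
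$$
Both ends converge geometrically to $\lambda_\star$, and so does the middle term by the choice of $\xi$. Finally, $\zeta(s_0)\succeq(1+2c_0s_0)\lambda_\star$. This proves (ii).

It remains to prove (iv). By (3) and (P2),
$$
0\le\Delta_N(x)\le\sum_{k<N}\big(\rho_\star-\Gamma_\theta(\lambda_k)\big)+(\lambda_\star-\lambda_N)^\top x\le\sum_{k\ge0}e_k+\lambda_\star^\top x .
$$
Applying (iii) with each $p>1$ shows that the set of parameters at which the series diverges is $\mathscr H^\alpha$-null for every $\alpha>1/2$. Its dimension is therefore at most $1/2$. ∎

**Remark IV.5.** The proof gives the conclusions of (ii) and (iv) at every regular $\theta\in\Theta_+$ where $\lambda_\infty$ and $\rho_\infty$ are differentiable. If $\eta\in\operatorname{int}\mathcal X^*$, then $\lambda_\star\succeq\lambda_n\succeq\eta$, so the interval in (ii) is a neighborhood of $\lambda_\star$. Global uniqueness is false in general [1, Remark IV.8]. The passage from an inequality such as (11) to rates is familiar from Łojasiewicz-type analyses [18].

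## V. Sharpness of the Exceptional Sets

This section shows that the exceptional sets in Theorems III.5 and IV.4 cannot be made smaller, even in one dimension.

**Theorem V.1.** *Let $E\subseteq(1,2)$. In each case below, there is a problem with $\mathcal X=[0,\infty)$, $\ell=x$, and a compact input interval that satisfies Assumptions III.1 and IV.1 with $\mathcal I=\mathbb R$ and $(1,2)\subseteq\Theta_+$, and has the stated property at every $\theta\in E$.*

*(i) If $E$ is countable, then $\lambda_\infty<\lambda_\star$ and $\rho_\infty<\rho_\star$.*

*(ii) If $E$ is Lebesgue null, then $(\lambda_\star-\lambda_{N+1})/(\lambda_\star-\lambda_N)\to1$.*

*(iii) If $p>0$ and $\mathscr H^{p/(p+1)}(E)=0$, then $\limsup_NN^p(\lambda_\star-\lambda_N)=\infty$.*

*(iv) If $\mathscr H^{1/2}(E)=0$, then $\sup_N\Delta_N(0)=\infty$.*

*In (ii)–(iv), the maps $\Phi_\theta$ and $\Gamma_\theta$ are continuous.*

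*Proof.* We construct a problem whose limit $\lambda_\infty(\theta)$ is a prescribed monotone function $g$, and then choose $g$ for each case.

*The model.* Let $g:[1,2]\to[2,\infty)$ be nondecreasing and left continuous. Write $g_+$ for its right limit, with $g_+(2):=g(2)$. Set
$$
m(\theta):=\theta g(\theta),\qquad\mathcal U:=[m(1),m(2)].
$$
For $\mu\in\mathcal U$, let $\sigma(\mu):=\max\{\theta\in[1,2]:m(\theta)\le\mu\}$, and let $\sigma(\mu):=1$ for $0\le\mu<m(1)$. The function
$$
b(\mu):=1-\frac1{g_+(\sigma(\mu))}
$$
is nondecreasing, with values in $[1/2,1)$. Let the disturbances be independent, with density proportional to $e^{-w}(1+w)^{-3}$ on $[0,\infty)$, and take
$$
f(x,u,w)=b(u)x+u+w/u,\qquad\ell=x .
$$
Condition (7) holds with $n=\eta=1$ and any $\kappa$.

The function $L(s):=\log\mathbb E[e^{s\mathsf w}]$ is finite exactly for $s\le1$. It is continuous and convex there, and
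$$
0\le L'\le\frac{\int_0^\infty w(1+w)^{-3}\,dw}{\int_0^\infty(1+w)^{-3}\,dw}=1 .
$$
We have
$$
Q_\theta(x,u;\lambda)=(1+\lambda b(u))x+\lambda u+\theta^{-1}L(\theta\lambda/u),
$$
where the last term means $\lambda L'(0)/u$ if $\theta=0$. This expression is finite exactly when $u\ge\theta\lambda$. The derivative in $u$ of its last two terms is $\lambda(1-L'(\theta\lambda/u)/u^2)\ge3\lambda/4$.

Hence, if $\theta\lambda\le m(2)$, the input $\hat u=\max\{m(1),\theta\lambda\}$ is a minimizer for all $x$, and it is the only one if $\lambda>0$. Assumption III.1 therefore holds on $\mathbb R$. For $\theta>0$ and $\mu=\theta\lambda\le m(2)$,
$$
\theta\Phi_\theta(\lambda)=\theta+\mu b(\mu),\qquad\theta\Gamma_\theta(\lambda)=\mu\hat u+L(\mu/\hat u). \tag{12}
$$

*The limit and the smallest fixed point.* Fix $\theta\in(1,2)$. Let $\mu_N:=\theta\lambda_N$ and $h(\mu):=\mu/g_+(\sigma(\mu))$, so that
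$$
\mu_{N+1}=\theta+\mu_Nb(\mu_N)=\mu_N+\theta-h(\mu_N). \tag{13}
$$
The definition of $\sigma$ gives $\mu\le\sigma(\mu)g_+(\sigma(\mu))$, that is, $h\le\sigma$. It also shows that $\mu<m(\theta)$ if and only if $\sigma(\mu)<\theta$.

If $\mu_N<m(\theta)$, then $b(\mu_N)\le1-1/g(\theta)$, and therefore $\mu_{N+1}<m(\theta)$. Thus $\theta\in\Theta$, and $\mu_N$ increases to some $\mu_\infty\le m(\theta)$. If $\mu_\infty<m(\theta)$, every increment in (13) would be at least $\theta-\sigma(\mu_\infty)>0$, which is impossible. Hence $\mu_\infty=m(\theta)$.

Fixed points correspond to solutions of $h(\mu)=\theta$, and there are none below $m(\theta)$. On $[m(\theta),\theta g_+(\theta)]$, we have $\sigma=\theta$ and $h(\mu)=\mu/g_+(\theta)$. Together with (12), this gives
$$
\lambda_\infty=g(\theta),\quad\lambda_\star=g_+(\theta),\quad\rho_\infty=\theta g(\theta)^2+\frac{L(1)}\theta,\quad\rho_\star=\theta g_+(\theta)^2+\frac{L(1)}\theta. \tag{14}
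$$

*Proof of (i).* Enumerate $E$ as $\{\theta_k\}$, take $g(\theta)=2+\sum_{k:\theta_k<\theta}2^{-k}$, and apply (14).

In the remaining cases, $g$ is continuous. Then $h=\sigma=m^{-1}$ on $\mathcal U$, and $\Phi_\theta$ and $\Gamma_\theta$ are continuous. We write $\epsilon_N:=m(\theta)-\mu_N=\theta(\lambda_\star-\lambda_N)>0$.

*Proof of (ii).* Choose open sets $O_k\supseteq E$ of measure at most $2^{-k}$, and let $g(\theta)=2+\int_{-\infty}^\theta\sum_{k\ge1}\mathbf 1_{O_k}$. At each $\theta\in E$, the difference quotients of $g$, and hence of $m$, tend to infinity. Put $\vartheta_N:=\sigma(\mu_N)$, which tends to $\theta$ from below. For large $N$, (13) gives
$$
\frac{\epsilon_N-\epsilon_{N+1}}{\epsilon_N}=\frac{\theta-\vartheta_N}{m(\theta)-m(\vartheta_N)}\longrightarrow0 .
$$

*Proof of (iii).* Let $\alpha=p/(p+1)$. For each $k\ge1$, cover $E$ by intervals $A_{kj}$ of lengths $r_{kj}>0$ with $\sum_jr_{kj}^\alpha\le4^{-k}$. Let $A'_{kj}$ be $A_{kj}$ shifted to the left by $r_{kj}$, and set
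$$
g(\theta)=2+\int_{-\infty}^\theta\sum_{k,j}2^kr_{kj}^{\alpha-1}\mathbf 1_{A'_{kj}} .
$$
The integrand has total integral at most $1$. If $\theta\in A_{kj}$, then $g(\theta)-g(\theta-2r_{kj})\ge2^kr_{kj}^\alpha$. Therefore
$$
\limsup_{\delta\downarrow0}\delta^{-\alpha}\big(g(\theta)-g(\theta-\delta)\big)=\infty,\qquad\theta\in E. \tag{15}
$$

The functions $\mu b(\mu)$ and $h(\mu)$ are nondecreasing and sum to $\mu$, so the first is $1$-Lipschitz. By (13), $0\le\mu_N(\theta)-\mu_N(\theta-\delta)\le N\delta$ whenever $0<\delta<\theta-1$. Since $\mu_N(\theta-\delta)\le m(\theta-\delta)$,
$$
g(\theta)-g(\theta-\delta)\le m(\theta)-m(\theta-\delta)\le\epsilon_N+N\delta .
$$
If $\epsilon_N=O(N^{-p})$, the choice $N=\lceil\delta^{-1/(p+1)}\rceil$ makes the right side $O(\delta^\alpha)$. This contradicts (15).

*Proof of (iv).* Use the model from (iii) with $p=1$. The policy $\pi_\star$ applies the constant input $u_\star=m(\theta)$. With $b_\star=1-1/g(\theta)$, summing the linear dynamics gives
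$$
\theta S^0_{N,\pi_\star}(0)=\sum_{k<N}(1-b_\star^k)(u_\star^2+\mathsf w_{N-1-k}).
$$
Since $L$ is $1$-Lipschitz and $\theta\rho_\star=u_\star^2+L(1)$,
$$
\theta J^{\pi_\star}_{N,\theta}(0)=\sum_{k<N}\big[(1-b_\star^k)u_\star^2+L(1-b_\star^k)\big]\ge N\theta\rho_\star-(u_\star^2+1)g(\theta).
$$
For large $k$, (12) gives $\theta\rho_\star-\theta\Gamma_\theta(\lambda_k)=u_\star^2-\mu_k^2\ge\epsilon_k$. By (P2), there is thus a constant $C$ with
$$
\theta\Delta_N(0)\ge\sum_{k<N}\epsilon_k-C\ge N\epsilon_N-C .
$$
The right side is unbounded by (iii). ∎

**Remark V.2.** A countable union of Cantor sets whose dimensions increase strictly to $1/2$ has dimension $1/2$ and is $\mathscr H^{1/2}$-null. The bound in Theorem IV.4(iv) is therefore attained. Case (i) also shows that continuity cannot simply be deleted from [1, Theorem III.16] at every $\theta>0$.

## VI. Examples

We now give checkable conditions under which observability is automatic and the exceptional sets are finite, and apply them to the models in [1].

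**Proposition VI.1.** *Suppose that $-\kappa\in\mathcal I$ for some $\kappa>0$. Suppose also that, for each $\theta\in\Theta_+$ and $\lambda\in\mathcal D_\theta$, there is $C>0$ with*
$$
Q_\theta(x,u;\lambda)\le C\big(1+Q_{-\kappa}(x,u;\lambda)\big),\qquad x\in\mathcal X,\ u\in\mathcal A(x). \tag{16}
$$
*Then Assumption IV.1 holds.*

*Proof.* The vectors $\eta_N:=\lambda_N(-\kappa)$ are defined for all $N$ by (P1). The subspaces $V(\eta_N)$ are increasing, so they are constant from some index $n\ge1$ on. Set $\eta:=\eta_n$. Then (7) follows from (P2).

Fix $\theta\in\Theta_+$. Minimizing in (16) and using (1) gives $\Phi_\theta(\lambda)\preceq C\Phi_{-\kappa}(\lambda)$. If $\lambda_N(\theta)\preceq t\eta_N$ with $t\ge1$, then Lemma III.3, with both parameters equal to $-\kappa$, gives
$$
\lambda_{N+1}(\theta)\preceq C\Phi_{-\kappa}(t\eta_N)\preceq Ct\,\eta_{N+1}.
$$
By induction, $\lambda_N(\theta)\in V(\eta_N)\subseteq V(\eta)$ for all $N$. Since $V(\eta)$ is closed, it contains $\lambda_\infty(\theta)$. ∎

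For the next result, recall two facts about o-minimal expansions of the real field [19]. Definable sets are closed under first-order definitions, and a definable function on an interval is $C^1$ outside a finite set. The real field with the exponential function is o-minimal [20].

**Corollary VI.2.** *Suppose that Assumptions III.1 and IV.1 hold and that $(\theta,\lambda)\mapsto(\Phi_\theta(\lambda),\Gamma_\theta(\lambda))$ is definable in an o-minimal expansion of the real field. Then all but finitely many $\theta\in\Theta_+$ are regular and satisfy the conclusions of Theorem IV.4(ii) and (iv).*

*Proof.* Being the smallest fixed point is a first-order condition. Hence $\lambda_\star$ and $\rho_\star$ are definable on the interval $\Theta_+$, and are $C^1$ outside a finite set. Outside that set, letting $\theta'\uparrow\theta$ in (4) gives $\lambda_\infty=\lambda_\star$ and $\rho_\infty=\rho_\star$. Now apply Remark IV.5. ∎

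**Example VI.3.** The positive-system, second-order-cone, and branching models in [1, Examples III.7, III.8, and III.10] satisfy Assumption III.1 with $\mathcal I=\mathbb R$. For $\lambda\in\mathcal D_\theta$, each has the form
$$
Q_\theta(x,u;\lambda)=\varphi_0(x,u;\lambda)+\sum_i\nu^{(i)}_\theta(\lambda)\varphi_i(x,u).
$$
Here $\varphi_0=\ell+\lambda^\top f(x,u,0)$, and the finitely many $\varphi_i$ are conditional means or intensities. These functions are nonnegative and do not depend on $\theta$.

For Poisson arrivals and $\theta\neq0$, we have $\nu^{(i)}_\theta=(\mathbb E[e^{\theta\mathsf z}]-1)/\theta$, where $\mathsf z\ge0$ is the value that $\lambda$ assigns to one arrival. For inverse-Gaussian noise, $\nu^{(i)}_\theta=2z/(1+\sqrt{1-\theta z/k})$, where $z\ge0$ is linear in $\lambda$ and $k>0$ is a constant. In both cases, $\nu^{(i)}_\theta(\lambda)$ is nonnegative, and whether it vanishes does not depend on $\theta$. Thus (16) holds.

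The Wishart model in [1, Sec. VI-A], with at least $n_x$ degrees of freedom, also satisfies Assumption III.1 on $\mathbb R$. There,
$$
Q_\theta(X,U;\Lambda)=\ell(X,U)+\nu_\theta(\Lambda)+\operatorname{tr}\big(\Lambda^{1/2}M_\theta^{-1}\Lambda^{1/2}Z(X,U)\big),
$$
where $\nu_\theta(\Lambda)\ge0$, the noncentrality matrix $Z(X,U)$ is positive semidefinite, and $M_\theta=I-2\theta\Lambda^{1/2}\Sigma\Lambda^{1/2}$ is positive definite. The matrix $M_\theta^{-1}$ is bounded above by a multiple of $M_{-\kappa}^{-1}$, so (16) holds again.

In all these models, the formulas for $\mathcal D_\theta$, $\Phi_\theta$, and $\Gamma_\theta$ in [1] use only semialgebraic operations, exponentials, and logarithms. Corollary VI.2 therefore applies. For all but finitely many $\theta\in(0,\theta_c)$, the stationary policy is optimal, the recursion converges geometrically, and the gap is bounded in the horizon. This includes unobservable costs. It also includes singular input weights in the Wishart model, for which continuity is left to be verified separately in [1].

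## VII. Conclusion

We studied entropic-risk control on proper cones with the affine Bellman property on an interval of risk parameters. Where the recursion is bounded, the average-cost theorem of [1] holds without continuity, apart from countably many positive parameters. Under relative cost observability, risk-averse value iteration converges geometrically for almost every parameter in this range, and the suboptimality gap is bounded outside a set of dimension at most $1/2$. Scalar systems show that these exceptional sets have the largest possible size. We do not know whether Assumption IV.1 can be removed in general. Convex formulations for $\theta>0$, and the average cost when the recursion is unbounded, are not addressed here.

## Appendix: Proofs of Lemmas II.2 and III.2

*Proof of Lemma II.2.* Let $B$ be the set where the estimate fails. Let $[a-r,b+r]$ lie in the domain of $G$, with $r>0$, and fix $M>0$. Each point of $B\cap[a,b]$ is the center of a closed interval of radius $\delta<r$ over which $G$ increases by at least $M\delta^\alpha$. By the $5r$-covering theorem [15, Theorem 2.1], a countable disjoint subfamily, with radii $\delta_i$, has fivefold enlargements that cover $B\cap[a,b]$. Moreover,
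$$
\sum_i(10\delta_i)^\alpha\le10^\alpha\,\frac{G(b+r)-G(a-r)}M .
$$
Letting $M\to\infty$ gives $\mathscr H^\alpha(B\cap[a,b])=0$. Countably many such intervals exhaust the domain. ∎

*Proof of Lemma III.2.* Let $\mathcal P$ be the set of $\lambda\in\mathcal X^*$ that lie below every supersolution and satisfy $\lambda\preceq\Phi_\theta(\lambda)$. By (P1), it is a bounded subset of $\mathcal D_\theta$ that contains $0$ and is mapped into itself by $\Phi_\theta$.

Consider a nonempty chain in $\mathcal P$. Its closure is compact, and it is still a chain because $\mathcal X^*$ is closed. A maximizer $v$ of $\xi^\top\lambda$ over the closure is therefore its greatest element, and $v$ lies below every supersolution. Each $\lambda$ in the original chain satisfies $\lambda\preceq\Phi_\theta(\lambda)\preceq\Phi_\theta(v)$. Passing to the limit gives $v\preceq\Phi_\theta(v)$, so $v\in\mathcal P$.

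By Zorn's lemma, $\mathcal P$ has a maximal element $\lambda_\star$. Since $\lambda_\star\preceq\Phi_\theta(\lambda_\star)\in\mathcal P$, it is a fixed point. ∎
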